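\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A capstan threshold for the instability of heave-driven drillstring models with distributed friction memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies whether a passive friction law can destabilise a drillstring excited by rig heave. The axial motion is described by a damped wave equation coupled with distributed \emph{friction with bristle dynamics} (FrBD), which includes the Dahl law. The friction coefficient is velocity-independent, the normal load is the modulus of an affine function of the tension, and the hydraulic variables are prescribed bounded inputs. Two numbers are compared: the capstan exponent $G$, which is the friction coefficient integrated over the turning angle of the well, and the viscous attenuation $B>0$ per round trip. Whenever $G>B$, and for every finite bristle stiffness, a continuous heave with bounded velocity and displacement makes the energy grow exponentially. Conversely, $G<B$ implies practical input-to-state stability in the supremum norm for two classes of wells: those of arbitrary shape with uniform drag $B\le1/6$, and those in which the excess of the local capstan rate over the drag is small in $L^1$. In the second class, $G>B$ leads to unbounded energy even under a fixed periodic heave with finitely many harmonics. With the memoryless counterpart of the friction law, every well is stable. The instability therefore requires both curvature and friction memory.
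\end{abstract}

\section*{Keywords}
Drilling systems; dynamic friction; capstan effect; input-to-state stability; semilinear hyperbolic systems

\section{Introduction}

When a well is drilled from a floating rig, the heave of the vessel can be imposed on the top of the drillstring, and then travels downhole as axial waves. Predicting this motion is a central task of the distributed models used to assess surge and swab pressures \cite{Landet,StreckerSPE}. In a deviated well, the waves are also shaped by contact with the wellbore. The standard soft-string description makes the contact load depend on the product of tension and curvature \cite{Johancsik,Sheppard}. In steady sliding, the tension then varies exponentially with the turning angle, as it does in a rope wound around a capstan.

To account for presliding and hysteresis, the Coulomb law is often replaced by a bristle model, such as Dahl \cite{Dahl}, LuGre \cite{LuGre}, or \emph{friction with bristle dynamics} (FrBD) \cite{FrBD,FrBD1}. At constant normal load, the last of these is passive for all parameter values. Romano and Aamo \cite{RA} recently combined it with the soft-string load in a hydraulic-structural model. They proved local existence, global existence under a linear growth condition, and a small-gain criterion for \emph{input-to-state stability} (ISS) in the framework of \cite{KK}. They also suggested that friction might excite instabilities. However, no unstable solution was exhibited, and their simulations assigned only a secondary role to friction memory.

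The available theory does not decide the question. The $L^p$ stability results for strings with nonlinear damping \cite{Haraux,CMP,CKMM} concern forces that depend on the velocity and oppose it. The drillstring analysis of \cite{Berger} relies on maximal monotone friction, and the Lyapunov conditions of \cite{Hayat} for semilinear hyperbolic systems are sufficient only. For single contacts, it is known that tangential springs with load-dependent stiffness can create energy over a loading cycle \cite{Elata}, and the linear stability of steady sliding with LuGre friction was studied in \cite{Hoffmann}. These works do not say whether such effects can overcome viscous damping in a distributed system and produce unbounded motion.

The present paper shows that they can, for the structural subsystem of \cite{RA} with prescribed hydraulic variables, linear drag, and a velocity-independent friction coefficient. The mechanism involves two pulses. The first deflects the bristles. The second has opposite sign and is so short that it passes before they recoil, so that friction pushes it forward. On a curved path this pulse raises its own normal load, and hence grows exponentially. Over one round trip, its gain approaches the capstan factor $\eu^{G}$, whilst viscous drag contributes a factor $\eu^{-B}$. Passivity limits the displacement carried by the pulse, but not its energy.

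The contributions are fourfold. First, every well with $G>B$ is shown to admit a bounded heave that produces exponential growth, with a bound on the heave that is uniform as the bristles become stiffer. Second, $G<B$ is shown to imply ISS, in the practical sense of \cite{RA}, for all well shapes with uniform drag $B\le1/6$, and for wells whose local capstan rate exceeds the drag by little. The threshold is thus exact in these classes, and for all circular arcs with uniform coefficients. Third, in the second class, a trigonometric polynomial suffices as a destabilising heave when $G>B$. Fourth, the memoryless law is shown to be ISS for every geometry.

Several ideas are borrowed from other settings. The growth of a pulse front in a medium that the pulse depletes is analogous to the laser amplifier of Frantz and Nodvik \cite{FN}. Steering through the downhole boundary value follows Strecker and Aamo \cite{SA}. The stability proofs use convex functions of the Riemann variables, as in \cite{Haraux}, the $L^1$ structure of relaxation systems under the subcharacteristic condition \cite{Natalini}, and compensated compactness \cite{Tartar}.

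The paper is organised as follows. Section~\ref{sect:model} presents the model. Section~\ref{sect:theory} rewrites it in Riemann variables and states the results. Section~\ref{sect:example} evaluates the threshold for the parameters of \cite{RA}, and Sect.~\ref{sect:concl} concludes. All proofs are collected in Appendix~\ref{app}.

\subsection*{Notation}
The positive part of $x$ is $x_+$, and $\ind$ denotes an indicator function. For a pair $\bm w=(w^+,w^-)$ of functions of $(z,t)$,
\[
\norm{\bm w(t)}_p^p\triangleq\int_0^1\bigl(|w^+|^p+|w^-|^p\bigr)\dif z,\quad p\in\{1,2\},\qquad \norm{\bm w(t)}_\infty\triangleq\max_{z,\pm}|w^\pm(z,t)|.
\]
The letter $C$ denotes positive constants that may change from line to line.

\section{Model}\label{sect:model}

The coordinate $z\in[0,1]$ runs from the rig to the lower end of a string with length $L_{\mathrm s}$, density $\rho_{\mathrm s}$, wave speed $c$, and uniform cross-section. Time is measured in units of $L_{\mathrm s}/c$, and stress is divided by the impedance $\rho_{\mathrm s}c$.

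\subsection{Drillstring dynamics}
The axial stress $\sigma$ and velocity $v$ obey
\begin{equation}\label{eq:string}
\partial_t\sigma=\partial_zv,\qquad
\partial_tv=\partial_z\sigma-b(z)v+\bigl|N(z,t)+\kappa(z)\sigma\bigr|f+d(z,t).
\end{equation}
Here $b$ is the laminar drag coefficient, $\kappa$ is the derivative of the inclination angle with respect to $z$, and $f$ is the friction force per unit normal load. The term $N$ collects the contributions of weight and mud pressure to the load, and $d$ those of weight and mud flow to the axial force.

Equation~\eqref{eq:string} is the structural subsystem of \cite{RA}, with the hydraulic variables regarded as inputs. In \cite{RA}, the load is declared nonnegative and written without the modulus. The modulus is the usual soft-string convention \cite{Johancsik}: when the sign changes, the string bears on the opposite wall.

\subsection{Friction dynamics}
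The FrBD law with Generalised Kelvin-Voigt rheology reads
\begin{equation}\label{eq:FrBD}
\partial_tf=-k\biggl(v+\frac{|v|_\varepsilon}{\mu(z)}f+\sum_{i}\frac{f-f_i}{c_i}\biggr),\qquad \tau_i\partial_tf_i=f-f_i,
\end{equation}
where $\mu$ is the friction coefficient, $k$ the bristle stiffness, and $|v|_\varepsilon\triangleq\sqrt{v^2+\varepsilon}$. The sum runs over finitely many branches, and $f_i$ is the internal state of \cite{RA} multiplied by $\pm c_i/\tau_i$. With no branches and $\varepsilon=0$, Eq.~\eqref{eq:FrBD} is the Dahl law. For $\varepsilon>0$, its steady state defines the \emph{memoryless law}
\begin{equation}\label{eq:static}
f=-\mu(z)\,v/|v|_\varepsilon .
\end{equation}
Unless otherwise stated, friction is governed by Eq.~\eqref{eq:FrBD}.

\subsection{Boundary conditions}
The heave velocity $V$ and the stress $H$ at the lower end are prescribed:
\begin{equation}\label{eq:BC}
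v(0,t)=V(t),\qquad\sigma(1,t)=H(t).
\end{equation}
The following assumption holds throughout the paper.

\begin{assumption}\label{ass}
The functions $b>0$, $\mu>0$, and $\kappa$ are continuous on $[0,1]$; the constants satisfy $k,c_i,\tau_i>0$ and $\varepsilon\ge0$. The inputs $N$, $d$, $H$, $V$ are continuous and bounded. The \emph{initial conditions} (ICs) are continuous, satisfy Eq.~\eqref{eq:BC} at $t=0$, and have $|f|,|f_i|\le\mu$.
\end{assumption}

The size of the inputs is measured by $U_0\triangleq1+\sup|N|+\sup|d|+\sup|H|$ and $U\triangleq U_0+\sup|V|$. The \emph{capstan rate}, the \emph{capstan exponent}, and the \emph{attenuation} are, respectively,
\begin{equation}
g(z)\triangleq\mu(z)|\kappa(z)|,\qquad G\triangleq\int_0^1g\dif z,\qquad B\triangleq\int_0^1b\dif z .
\end{equation}

\section{System in Riemann variables and theoretical analysis}\label{sect:theory}

\subsection{ODE--PDE system in Riemann variables}
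Let $w^\pm\triangleq(v\mp\sigma)/2$ and $\varphi\triangleq f/\mu$. Then Eq.~\eqref{eq:string} becomes
\begin{equation}\label{eq:riemann}
(\partial_t\pm\partial_z)w^\pm=\tfrac12\Phi,\qquad\Phi=g|\sigma|\varphi-bv+e,\qquad|e|\le\mu|N|+|d|,
\end{equation}
where the bound on the remainder $e$ holds as long as $|\varphi|\le1$. The mechanical energy is
\[
E(t)\triangleq\frac12\int_0^1(\sigma^2+v^2)\dif z=\norm{\bm w(t)}_2^2 .
\]
As in \cite{RA}, a \emph{generalised solution} is a continuous solution of the equations integrated along their characteristics.

\subsection{Theoretical analysis}

\subsubsection{Well-posedness}
The product $\sigma f$ is no obstacle to global existence, because the friction states stay in a fixed box.

\begin{theorem}[Global existence and uniqueness]\label{thm:wp}
The system~\eqref{eq:string}, \eqref{eq:FrBD}, \eqref{eq:BC} has a unique global generalised solution. It satisfies $|f|,|f_i|\le\mu$ and, for all $z$ and $t_1\le t_2$,
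\begin{equation}\label{eq:passive}
\int_{t_1}^{t_2}\varphi v\dif t\le C_f\triangleq\frac{\max\mu}{2}\Bigl(\frac1k+\sum_i\frac{\tau_i}{c_i}\Bigr).
\end{equation}
Existence and uniqueness also hold with the memoryless law~\eqref{eq:static}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:wp}.\end{proof}

Inequality~\eqref{eq:passive} is the passivity property established in \cite{FrBD1}.

\subsubsection{Stability analysis}
The system is called \emph{ISS} if there exist $C,\delta>0$ such that, for all inputs and ICs,
\begin{equation}\label{eq:ISS}
\norm{\bm w(t)}_\infty\le C\eu^{-\delta t}\norm{\bm w(0)}_\infty+CU,\qquad t\ge0 .
\end{equation}
Since $U\ge1$, this is ISS in the practical sense, like the estimate in \cite{RA}. The constant term allows for stress locked in by friction.

\begin{theorem}[Input-to-state stability]\label{thm:ISS}
There exists $\nu(b)>0$, depending only on the function $b$, such that the system is ISS in each of the following cases:
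\begin{enumerate}[(i)]
\item $G<B$ and $\int_0^1(g-b)_+\dif z\le\nu(b)$;
\item $b$ is constant and $G<B\le1/6$, with any profile $g$;
\item friction is governed by the memoryless law~\eqref{eq:static}, with any $g$ and $b$. In this case, $C$ and $\delta$ do not depend on $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ISS}.\end{proof}

Case (i) includes all straight wells, and all wells with $g<b$ pointwise. The number $\nu(b)$ is obtained by contradiction and is not explicit. The main result shows that $G\le B$ is necessary for bounded responses in every geometry.

\begin{theorem}[Exponential growth under bounded heave]\label{thm:exp}
Suppose that $G>B$, and let $0<\lambda<(G-B)/2$. For all $N$, $d$, $H$ and every IC, there exist a continuous heave $V$, compatible with the IC, and a constant $K$ such that
\begin{equation}\label{eq:bounded}
|V(t)|+\Bigl|\int_0^tV\dif t'\Bigr|+\norm{\bm w(t)}_1\le K,\qquad\norm{\bm w(t)}_\infty\le K\eu^{(G-B)t/2},\qquad t\ge0,
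\end{equation}
whereas, for all sufficiently large $t$,
\begin{equation}
K\norm{\bm w(t)}_\infty\ge E(t)\ge\eu^{\lambda t}.
\end{equation}
For any $k_0>0$, the same $K$ may be used for all $k\ge k_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

The heave in Theorem~\ref{thm:exp} depends on $k$ and on the IC, and contains increasingly steep ramps. Close to the threshold, a single band-limited input is enough, although no growth rate is then obtained.

\begin{theorem}[Unbounded response to periodic heave]\label{thm:per}
Suppose that $G>B$ and $\int_0^1(g-b)_+\dif z\le\nu(b)$. For all $N$, $d$, $H$ and every $R_0>0$, there exists a trigonometric polynomial $V$, with $V(0)=0$ and $V(t+2)=-V(t)$, such that every solution with $\norm{\bm w(0)}_\infty\le R_0$ satisfies $E(t)\to\infty$ as $t\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:per}.\end{proof}

Theorems~\ref{thm:ISS} and~\ref{thm:exp} immediately give the following.

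\begin{corollary}[Capstan threshold]\label{cor}
Suppose that $b$ is constant, and that either $g$ is constant or $B\le1/6$. If $G<B$, the system is ISS. If $G>B$, some bounded heave makes the energy grow exponentially. The threshold does not depend on $k$, $c_i$, $\tau_i$, or $\varepsilon$.
\end{corollary}

\begin{remark}[Role of friction memory]
For $\varepsilon>0$ and no branches, Eq.~\eqref{eq:static} is the formal limit of Eq.~\eqref{eq:FrBD} as $k\to\infty$. If $G>B$, the limit model is ISS, yet every finite stiffness allows the same growth rate under heave of the same size. The memoryless approximation thus cannot hold uniformly in time over bounded sets of inputs.
\end{remark}

\begin{remark}[Origin of the energy]\label{rem:energy}
By Eq.~\eqref{eq:bounded} and Lemma~\ref{lem:forward}, the work done by $V$, $H$, and $d$ in Theorem~\ref{thm:exp} is $O(t)$. The energy is therefore created by the friction law, in spite of Eq.~\eqref{eq:passive}. The result exposes a defect of the constitutive model, and is not a prediction that a real string accumulates unbounded energy.
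\end{remark}

\begin{remark}[Comparison with the small-gain criterion]
The rig reflects structural waves with unit modulus. In the notation of \cite[Assumption~3.1]{RA}, this gives $\psi_{44}\ge1$, and hence $\theta_{44}\ge\eta_{41}>1$. The nonnegative gain matrix then has spectral radius greater than one, so that criterion does not apply under the first condition in Eq.~\eqref{eq:BC}. Theorem~\ref{thm:ISS} uses the drag as a source of dissipation, whereas the gain matrix counts it as a perturbation.
\end{remark}

\section{Numerical example}\label{sect:example}

The two exponents can be evaluated directly for the well of \cite{RA}, after rounding the jumps of its curvature. There, $L_{\mathrm s}=2500$~m and $c\approx5064$~m\,s$^{-1}$. The path turns through $\pi/2$, with $\mu\approx0.74$ over the first radian and $\mu\approx0.40$ thereafter. With prescribed mud flows, the laminar drag formula of \cite{RA} gives the string a damping coefficient of about $0.82$~s$^{-1}$. Hence
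\[
G\approx0.97,\qquad B\approx0.40 .
\]
The structural subsystem of that well thus satisfies the hypothesis of Theorem~\ref{thm:exp}. The limiting growth rate is about $0.57$~s$^{-1}$, corresponding to an energy doubling time of $1.2$~s. For the same drag and $\mu=0.74$, the sufficient condition $g<b$ requires a radius of curvature above approximately $4.6$~km.

This does not conflict with the bounded simulations of \cite{RA}. Those use different inputs, include the hydraulic feedback, and have a grid spacing of about $25$~m. The pulses constructed here become arbitrarily short.

\section{Conclusions}\label{sect:concl}

For the axial drillstring model with prescribed hydraulic inputs, bristle friction combined with a tension-dependent load was shown to allow exponential growth under bounded heave whenever the capstan exponent exceeds the attenuation. This threshold is exact for uniform circular arcs, and for all well shapes with uniform drag $B\le1/6$. Removing either the curvature or the memory restores stability. Passivity at constant load is therefore not a sufficient safeguard when a friction law is used in a curved well.

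Three questions remain open: the borderline case $G=B$; whether $G<B$ suffices for stability outside the classes of Theorem~\ref{thm:ISS}; and how the threshold changes under two-way hydraulic coupling or turbulent drag.

\appendix
\section{Technical results}\label{app}

\subsection{Well-posedness and steering}\label{app:wp}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
In all right-hand sides, truncate $f$ and $f_i$ at $\pm\mu$, and $w^\pm$ at an arbitrary level. The nonlinearities become globally Lipschitz, so Picard iteration along the characteristics converges on successive unit time intervals. Since $|v|_\varepsilon\ge|v|$, the derivative of $f$ is nonpositive where $f\ge\mu$ and nonnegative where $f\le-\mu$. The same holds for each $f_i$. Hence $|f|,|f_i|\le\mu$, and $|\Phi|\le C(U_0+|w^+|+|w^-|)$. Gr\"onwall's inequality now bounds $\bm w$ on each finite interval independently of the truncation level, so the truncation can be removed. Uniqueness follows from local Lipschitz continuity. The memoryless case is treated in the same way.

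Finally, $W\triangleq f^2/(2k)+\sum_i\tau_if_i^2/(2c_i)$ satisfies
\[
\partial_tW=-fv-|v|_\varepsilon f^2/\mu-\sum_i(f-f_i)^2/c_i\le-fv,
\]
and $0\le W\le\mu C_f$. This proves Eq.~\eqref{eq:passive}.
\end{proof}

Define the downhole output $y(s)\triangleq v(1,s+1)/2$ for $s\ge-1$.

\begin{lemma}[Steering]\label{lem:steer}
The values of $V$ on $[0,s_a]$ determine the solution on $\{t-z\le s_a\}$, and hence $y$ on $[-1,s_a]$. Every continuous extension of $y$ to $[-1,s_b]$ is produced by a continuous extension of $V$ to $[0,s_b]$.
\end{lemma}
\begin{proof}
Backward characteristics do not leave $\{t-z\le s_a\}$, which gives the first claim. On the strip $s_a\le t-z\le s_b$, impose the known values of $w^-$, $f$, $f_i$ on $t-z=s_a$, and $w^\pm(1,s+1)=y(s)\mp H(s+1)/2$. Integrate $w^+$ from $z=1$ towards $z=0$ along its characteristics, and the other variables forwards in time. The function $t-2z$ increases at a positive rate in each of these directions. The truncated problem is thus a contraction for the supremum norm with weight $\eu^{-\omega(t-2z)}$ and $\omega$ large, and the truncation is removed as above. On $t-z=s_a$, the old and new $w^+$ solve the same ODE with the same value at $z=1$, so the solutions join continuously. It remains to set $V=v(0,\cdot)$.
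\end{proof}

\subsection{Estimates along rays}

The \emph{ray} $s$ is the path $(z,t)=(\min\{\ell,2-\ell\},s+\ell)$, $\ell\in[0,2]$, restricted to $t\ge0$. Its amplitude $a(s,\ell)$ equals $w^+$ for $\ell<1$ and $w^-$ for $\ell>1$. The other Riemann variable at the same point is
\begin{equation}\label{eq:partner}
a^*(s,\ell)=a(s^*,2-\ell),\qquad s^*\triangleq s+2\ell-2 .
\end{equation}
Thus $v=a+a^*$ and $|\sigma|=|a-a^*|$. The map $(s,\ell)\mapsto(z,t)$ preserves area on each leg, and $\norm{\bm w(t)}_p^p=\int_{t-2}^t|a(s,t-s)|^p\dif s$. Equations~\eqref{eq:BC} and~\eqref{eq:riemann} give
\begin{subequations}\label{eq:ray}
\begin{gather}
\partial_\ell a=\tfrac12\Phi=\tfrac12\bigl(g\varphi|a|-ba\bigr)+O\bigl(U_0+|a^*|\bigr),\\
a(s,1^+)=a(s,1^-)+H(s+1),\qquad a(s+2,0)=V(s+2)-a(s,2).
\end{gather}
\end{subequations}
The concatenation of the rays $s,s+2,\dots$ is called a \emph{broken ray}. The estimates of this subsection use only $|\varphi|\le1$, so their constants do not depend on $k$ or $\varepsilon$.

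\begin{lemma}[Forward estimates]\label{lem:forward}
Suppose that $|\Phi|\le\Lambda(|w^+|+|w^-|)+|\hat e|$ on the slab $[0,1]\times[t_0,t_0+T]$. Let $M(s)$ be the supremum of $|a(s,\cdot)|$ in the slab, or zero if the ray misses it. With all integrals and suprema restricted to the slab,
\[
\sup_t\norm{\bm w(t)}_1+\int M\dif s+\sup_{z,\pm}\int|w^\pm|\dif t+\sup_s\int|a^*|\dif\ell\le C(\Lambda,T)\,I,
\]
where $I\triangleq\norm{\bm w(t_0)}_1+\int(|V|+|H|)\dif t+\iint|\hat e|$.
\end{lemma}
\begin{proof}
The derivative of $w^\pm$ along a characteristic vanishes almost everywhere on the zero set of $w^\pm$. Therefore
\begin{equation}\label{eq:L1id}
\Bigl|\frac{\mathrm d}{\mathrm dt}\norm{\bm w}_1-\int_0^1\ind_{\{w^+w^->0\}}\sgn(v)\,\Phi\dif z\Bigr|\le|V|+|H|,
\end{equation}
and Gr\"onwall's inequality bounds the first term. Each ray meeting the slab is present at one of the finitely many times $t_0,t_0+2,\dots$ in the slab, or at $t_0+T$. Moreover, $M(s)$ exceeds its modulus at that time by at most $\int|\Phi|\dif\ell$ plus the jump at $z=1$. Integrating in $s$ bounds $\int M$. The remaining bounds follow from Eq.~\eqref{eq:partner} and
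\begin{equation}\label{eq:maj}
|w^+(z,t)|\le M(t-z),\qquad|w^-(z,t)|\le M(t+z-2).\qedhere
\end{equation}
\end{proof}

In two units of time, a broken ray traverses the string twice. Hence Eq.~\eqref{eq:ray} and Lemma~\ref{lem:forward} yield
\begin{equation}\label{eq:sup}
\norm{\bm w(t+2)}_\infty\le\eu^{G-B}\norm{\bm w(t)}_\infty+C\bigl(U+\norm{\bm w(t)}_1\bigr).
\end{equation}
At intermediate times, the same bound holds with $C$ in place of $\eu^{G-B}$. For the memoryless law, $\sgn(a)|\sigma|\varphi$ is nonpositive if $|a|>|a^*|$, and at most $2|a^*|$ otherwise. In that case, Eq.~\eqref{eq:sup} holds with $\eu^{-B}$ in place of $\eu^{G-B}$.

\begin{lemma}[Sidewise estimate]\label{lem:side}
If $s,s^*\ge-1$, then $|a(s,\ell)|\le C\bigl(U_0+|y(s)|+\bigl|\int_{s^*}^s|y|\bigr|\bigr)$.
\end{lemma}
\begin{proof}
Use the coordinates $\alpha=t-z$ and $\beta=t+z-2$, so that $0\le\alpha-\beta\le2$. Put $P=|w^+|+U_0$, $Q=|w^-|+U_0$, and $Y=|y|+2U_0$. Integrating from $z=1$ gives, for some constant $\Lambda$,
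\[
P(\alpha,\beta)\le Y(\alpha)+\Lambda\int_\beta^\alpha(P+Q)(\alpha,r)\dif r,\qquad
Q(\alpha,\beta)\le Y(\beta)+\Lambda\int_\beta^\alpha(P+Q)(r,\beta)\dif r .
\]
The functions
\[
\hat P=\eu^{2\Lambda(\alpha-\beta)}\Bigl(Y(\alpha)+\Lambda\int_\beta^\alpha Y\Bigr),\qquad
\hat Q=\eu^{2\Lambda(\alpha-\beta)}\Bigl(Y(\beta)+\Lambda\int_\beta^\alpha Y\Bigr)
\]
equal $Y$ on $\alpha=\beta$, and both $-\partial_\beta\hat P$ and $\partial_\alpha\hat Q$ are at least $\Lambda(\hat P+\hat Q)$. Comparison for Volterra inequalities gives $P\le\hat P$ and $Q\le\hat Q$.
\end{proof}

\subsection{Stability}\label{app:ISS}

In view of Eq.~\eqref{eq:sup}, it suffices to control $\norm{\bm w}_1$. The first estimate does not require $G<B$.

\begin{lemma}[$L^1$ estimate]\label{lem:L1}
There exists $\nu(b)>0$ with the following property. If $\int_0^1(g-b)_+\le\nu(b)$, there are $\theta\in(0,1)$ and $C$ such that all solutions satisfy
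\[
\norm{\bm w(t+6)}_1\le\theta\norm{\bm w(t)}_1+C\Bigl(U_0+\int_t^{t+6}|V|\dif t'\Bigr).
\]
For the memoryless law, this holds for every $g$, uniformly in $\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Normalisation.} Suppose that the first claim fails. Then, for each $j\ge2$, there is a system with $\int(g-b)_+\le1/j$ for which no pair $(\theta,C)$ works. After a time shift, it has a solution with
\begin{equation}\label{eq:contra}
\norm{\bm w(6)}_1>(1-1/j)\norm{\bm w(0)}_1+j\omega_j,\qquad\omega_j\triangleq(1+\max\mu+C_f)\Bigl(U_0+\int_0^6|V|\Bigr).
\end{equation}
In this case, put $\hat g=\min\{g,b\}$. If instead the second claim fails, take such a sequence with $g$ fixed, $\varepsilon$ depending on $j$, and $C_f=0$, and put $\hat g=g$. In both cases,
\begin{equation}\label{eq:sub}
\hat g\varphi\sgn v\le b .
\end{equation}
Write $\Phi=\Phi_0+\hat e$, with $\Phi_0\triangleq\hat g|\sigma|\varphi-bv$, and apply Lemma~\ref{lem:forward} with $\Lambda$ independent of $j$. It gives $\iint|\hat e|\le CI/j+C\omega_j$, and so $I\le C(\norm{\bm w(0)}_1+\omega_j)$ for large $j$. Since $j\omega_j\le CI$, it follows that $\omega_j/\norm{\bm w(0)}_1\to0$.

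Divide $\bm w$, $V$, $H$, and $\hat e$ by $\norm{\bm w(0)}_1$. Then $I\le C$, the functions $V$, $H$, $\hat e$ tend to zero in $L^1$, and $\int_0^2\varphi v\dif t\le o(1)$ uniformly in $z$. By Eq.~\eqref{eq:sub},
\begin{equation}\label{eq:Delta}
\Delta\triangleq-\ind_{\{w^+w^->0\}}\sgn(v)\Phi_0\ge2b\,\ind_{\{w^+w^->0\}}\min\{|w^+|,|w^-|\}.
\end{equation}
Equations~\eqref{eq:L1id} and~\eqref{eq:contra} now imply that $\iint\Delta\to0$, and that $\norm{\bm w(t)}_1\to1$ uniformly on $[0,6]$.

\emph{Concentration.} Wherever $a\ne0$,
\begin{equation}\label{eq:lower}
\sgn(a)\Phi_0\ge-C|a|-\Delta .
\end{equation}
Indeed, the left-hand side equals $-\Delta$ if $aa^*>0$, and is $O(|a|)$ if $|a^*|\le|a|$. In the remaining case, $\sgn a=-\sgn v$, and Eq.~\eqref{eq:sub} bounds it below by $b(|v|-|\sigma|)=-2b|a|$.

For $s\in[-2,0]$, let $\tilde a(s,t)$ be the amplitude of the broken ray $s$, with its sign reversed at each reflection at $z=0$. Let $\varrho(s)$ be the sum of the moduli of its jumps plus the integral of $\Delta+|\hat e|$ along it, for $t\in[0,6]$. Then $\int\varrho\dif s\to0$. Fix $\delta>0$, and let $\mathcal T$ be the set of $s$ for which $|\tilde a(s,t)|>\delta$ at some $t\in[0,2]$. By Eq.~\eqref{eq:lower}, there is $\delta'>0$, independent of $j$, such that $\tilde a(s,\cdot)$ has constant sign and modulus at least $\delta'$ on $[2,6]$ whenever $s\in\mathcal T$ and $\varrho(s)\le\delta'$.

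Suppose that $|\mathcal T|\not\to0$. Along a subsequence, there is then a set of such $s$, all with the same sign, whose measure $m$ is bounded away from zero. Any two of the corresponding rays $s+4$ cross at a time in $[2,6]$, and the crossing points fill an area $m^2/4$. By Eq.~\eqref{eq:Delta}, $\Delta\ge2\delta'\min b$ at these points, which contradicts $\iint\Delta\to0$. Hence $|\mathcal T|\to0$. The last bound of Lemma~\ref{lem:forward} then gives
\begin{equation}\label{eq:sparse}
\int_0^2\!\!\int_0^1\ind_{\{|w^\pm|>\delta\}}|w^\mp|\dif z\dif t\to0 .
\end{equation}

\emph{Decay of concentrated waves.} Put $\Sigma(t)\triangleq\sum_\pm\int_0^1(|w^\pm|-\delta)_+\dif z$. Since $\sgn(a)\Phi_0\le\hat g\varphi a-b|a|+C|a^*|$, Eq.~\eqref{eq:sparse} yields, with integrals over $[0,1]\times[0,2]$,
\begin{align*}
\Sigma(2)-\Sigma(0)&\le\frac12\sum_\pm\iint\ind_{\{|w^\pm|>\delta\}}\bigl(\hat g\varphi w^\pm-b|w^\pm|\bigr)+o(1)\\
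&\le\frac12\iint\bigl(\hat g\varphi v-b|w^+|-b|w^-|\bigr)+C\delta+o(1)\le-\min b+C\delta+o(1).
\end{align*}
On the other hand, $\Sigma(2)-\Sigma(0)\ge-2\delta-o(1)$. For small $\delta$, this is a contradiction.
\end{proof}

For case (ii), let $r(z)\triangleq\int_0^z(g-G)\dif z'$. Then $r(0)=r(1)=0$ and $|r|\le G$. Define
\[
\mathcal E(t)\triangleq\int_0^1\bigl(\eu^{-r}(w^+)^2+\eu^{r}(w^-)^2\bigr)\dif z .
\]

\begin{lemma}[$L^2$ estimate]\label{lem:L2}
Let $b$ be constant, $G<b\le1/6$, and $T\triangleq2/(b-G)$. There are $\theta\in(0,1)$ and $C$ such that all solutions satisfy $\mathcal E(t+T)\le\theta\mathcal E(t)+CU^2$.
\end{lemma}

\begin{proof}
\emph{Energy identity.} Put $D^\pm\triangleq(w^\pm)^2-|\sigma|\varphi w^\pm$. Equation~\eqref{eq:riemann} gives
\begin{equation}\label{eq:energy}
\dot{\mathcal E}+(b-G)\mathcal E=[\sigma v]_{z=0}^{z=1}-\int_0^1\Bigl(g\bigl(\eu^{-r}D^++\eu^rD^-\bigr)+2b\cosh(r)\,w^+w^-\Bigr)\dif z+O(U\sqrt{\mathcal E}).
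\end{equation}
Moreover, $D^\pm\ge-|w^+w^-|$ and $D\triangleq D^++D^-=(\sigma^2+v^2)/2-|\sigma|\varphi v\ge0$. Therefore
\begin{equation}\label{eq:weights}
\eu^{-r}D^++\eu^rD^-\ge\eu^{-G}D-2\sinh(G)\,|w^+w^-| .
\end{equation}

\emph{Weak limits.} If the lemma fails, there are solutions with $\mathcal E(T)>(1-1/j)\mathcal E(0)+jU^2$ and $j\to\infty$. Let $\Omega\triangleq(0,1)\times(0,T)$. On this slab, Eq.~\eqref{eq:ray} and Lemma~\ref{lem:forward} give $\norm M_{L^2}\le C(\norm{\bm w(0)}_2+U)$. Hence $U^2/\mathcal E(0)\to0$.

Divide $\bm w$ and the inputs by $\sqrt{\mathcal E(0)}$. By Eq.~\eqref{eq:maj}, the functions $w^\pm$, $w^+w^-$, and $\Phi$ are bounded in $L^2(\Omega)$, and the boundary term in Eq.~\eqref{eq:energy} tends to zero in $L^1(0,T)$. Along a subsequence, $\mathcal E$ thus converges uniformly to a function $\mathcal E_\infty$, with $\mathcal E_\infty(0)=1\le\mathcal E_\infty(T)$. Denote weak $L^2(\Omega)$ limits along a further subsequence by $\avg\cdot$, and put
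\[
p^\pm\triangleq\avg{|w^\pm|},\qquad S\triangleq p^++p^-,\qquad\bar\sigma\triangleq\avg\sigma,\qquad\bar v\triangleq\avg v .
\]

The div-curl lemma \cite{Tartar} is used in the following form: if $\alpha_j\rightharpoonup\alpha$ and $\beta_j\rightharpoonup\beta$ in $L^2(\Omega)$, with $(\partial_t+\partial_z)\alpha_j$ and $(\partial_t-\partial_z)\beta_j$ bounded in $L^2(\Omega)$, then $\alpha_j\beta_j\to\alpha\beta$ in distributions. It gives
\begin{equation}\label{eq:divcurl}
\avg{|w^+w^-|}=p^+p^-,\qquad\avg{w^+w^-}=(\bar v^2-\bar\sigma^2)/4 .
\end{equation}
Before normalisation, Eq.~\eqref{eq:FrBD} implies $\frac{\mu}{2k}\partial_t\varphi^2=-\varphi v-\varphi^2|v|+O(1)$. Since the normalising factor diverges,
\begin{equation}\label{eq:constraint}
\avg{\varphi v+\varphi^2|v|}=0 .
\end{equation}

\emph{Lower bound for $D$.} For every $\rho\ge0$,
\begin{equation}\label{eq:pointwise}
\Psi\triangleq D+\rho\bigl(\varphi v+\varphi^2|v|\bigr)\ge\rho\max\{|\sigma|,|v|\}-\tfrac{25}{32}\rho^2 .
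\end{equation}
To see this, note first that $(|\sigma|-\rho)\varphi v\le(|\sigma|-\rho)^2/2+v^2/2$ gives $\Psi\ge\rho|\sigma|-\rho^2/2$. If $\varphi v\le0$, then $\Psi-\rho|v|\ge v^2/2-5\rho|v|/4\ge-25\rho^2/32$. If $\varphi v>0$, then $\Psi-\rho|v|\ge(1-\varphi^2)(v^2/2-\rho|v|)\ge-\rho^2/2$.

Fix $0\le t_1<t_2\le T$, take double integrals over $(0,1)\times(t_1,t_2)$, and put
\[
J\triangleq\iint gS^2,\qquad X\triangleq\iint g\bigl((p^+)^2+(p^-)^2\bigr)\le J .
\]
Since $\max\{|\sigma|,|v|\}=|w^+|+|w^-|$, Eqs.~\eqref{eq:constraint} and~\eqref{eq:pointwise} with $\rho=16S/25$ give $\liminf\iint gD\ge8J/25$. Equations~\eqref{eq:energy}--\eqref{eq:divcurl} therefore imply
\begin{equation}\label{eq:limit}
[\mathcal E_\infty]_{t_1}^{t_2}+(b-G)\int_{t_1}^{t_2}\mathcal E_\infty\dif t\le-\tfrac8{25}\eu^{-G}J+\sinh(G)(J-X)+\frac b2\iint\cosh(r)(\bar\sigma^2-\bar v^2).
\end{equation}

\emph{Estimate for the mean field.} The pair $(\bar\sigma,\bar v)$ is a finite-energy solution of the linear problem
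\[
\partial_t\bar\sigma=\partial_z\bar v,\qquad\partial_t\bar v=\partial_z\bar\sigma-b\bar v+\bar F,\qquad\bar v(0,t)=\bar\sigma(1,t)=0,
\]
with $|\bar F|\le gS$ and $|\bar\sigma|\le S$. Let $E_\partial$ be the sum of its energies at $t_1$ and $t_2$. By lower semicontinuity, $E_\partial\le\eu^G(\mathcal E_\infty(t_1)+\mathcal E_\infty(t_2))$. The two identities below hold for smooth solutions, and extend by density.

First, $Z(z)\triangleq\frac12\int_{t_1}^{t_2}(\bar\sigma^2+\bar v^2)\dif t$ satisfies
\[
Z'=[\bar\sigma\bar v]_{t_1}^{t_2}+\int_{t_1}^{t_2}\bar\sigma(b\bar v-\bar F)\dif t .
\]
Thus $Z_*\triangleq\max Z\le\min Z+E_\partial+bZ_*+J$. Also, $G\min Z\le\int_0^1gZ\le X$. Since $G,b\le1/6$,
\begin{equation}\label{eq:Z}
GZ_*\le\tfrac65X+\tfrac15(J+E_\partial).
\end{equation}
Second, $u\triangleq\int_0^z\bar\sigma\dif z'$ satisfies $\partial_tu=\bar v$ and $\int_{t_1}^{t_2}u^2\dif t\le2Z_*$. Hence
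\[
\iint(\bar\sigma^2-\bar v^2)=\iint u\bar F-\Bigl[\int_0^1\bigl(u\bar v+\tfrac b2u^2\bigr)\dif z\Bigr]_{t_1}^{t_2}\le GZ_*+\tfrac12J+\tfrac76E_\partial .
\]
Using $1\le\cosh r\le1+G/10$ and Eq.~\eqref{eq:Z},
\[
\iint\cosh(r)(\bar\sigma^2-\bar v^2)\le\tfrac65GZ_*+\tfrac12J+\tfrac76E_\partial\le2X+J+\tfrac32E_\partial .
\]

\emph{Final estimate.} The right-hand side of Eq.~\eqref{eq:limit} is now at most
\[
-0.27J+0.17(J-X)+\tfrac16X+\tfrac1{12}J+\tfrac18E_\partial\le\tfrac18E_\partial\le\tfrac15\bigl(\mathcal E_\infty(t_1)+\mathcal E_\infty(t_2)\bigr).
\]
It follows that $\mathcal E_\infty(T)\le\frac32\mathcal E_\infty(t)$ for all $t\le T$, and that $(b-G)\int_0^T\mathcal E_\infty\le\frac65$. By the choice of $T$, this gives $\mathcal E_\infty(T)\le9/10$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ISS}]
Iterate Lemma~\ref{lem:L1} in cases (i) and (iii), and Lemma~\ref{lem:L2} in case (ii). With Lemma~\ref{lem:forward} for intermediate times, this gives $\norm{\bm w(t)}_1\le C\eu^{-\delta t}\norm{\bm w(0)}_\infty+CU$. In each case, the leading factor in Eq.~\eqref{eq:sup} is less than one. Iterating that inequality proves Eq.~\eqref{eq:ISS}, possibly with a smaller $\delta$.
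\end{proof}

\subsection{Instability}

From now on, $0<\gamma<G-B$ and $k\ge k_0$. Constants $C$ may depend on $\gamma$, $k_0$, $U_0$, and the remaining coefficients, but not on $k$ or on the amplitude $A$ below. Given $s_0\ge1$, put $s_n\triangleq s_0+2n$ and
\[
x_n(\eta,\ell)\triangleq(-1)^na(s_n+\eta,\ell),\qquad x_n(\eta)\triangleq x_n(\eta,0),\qquad V_n(\eta)\triangleq(-1)^nV(s_n+\eta).
\]
The reflection at the rig becomes $x_{n+1}(\eta)=x_n(\eta,2)+V_{n+1}(\eta)$.

\subsubsection{Pulse amplification}

\begin{lemma}[Amplification]\label{lem:amp}
There exist $\Gamma,C_1,\delta_0>0$, independent of $k$, with the following property. Let $R\ge1$, $A\ge C_1R$, and $h\triangleq\Gamma/(kA)\le1/4$. Suppose that a solution satisfies
\begin{equation}\label{eq:R}
\int_0^2|a^*(s_n+\eta,\ell)|\dif\ell\le R,\qquad|w^-(0,s_0+\eta)|\le R,\qquad n\ge0,\ |\eta|\le h,
\end{equation}
and that $V_n\le-A$ on $[-h,0]$ for all $n\ge0$. Call $\eta\in[0,h]$ \emph{active} at step $n$ if $k\int_0^\eta x_n(\eta')_+\dif\eta'\le\delta_0$. Then every active $\eta$ satisfies
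\begin{equation}\label{eq:gain}
x_{n+1}(\eta)\ge\psi\bigl(x_n(\eta)\bigr)+V_{n+1}(\eta)-A/2,\qquad\psi(x)\triangleq\max\{\eu^\gamma x,\eu^{-\gamma}x\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi_n\triangleq(-1)^n\varphi$ along the ray $s_n+\eta$, and let $\xi$ solve
\[
\xi'=\tfrac12\bigl(g\varphi_n|\xi|-b\xi\bigr),\qquad\xi(0)=x_n(\eta).
\]
By Eqs.~\eqref{eq:ray} and~\eqref{eq:R}, there is $C_0\ge1$ such that
\begin{equation}\label{eq:compare}
|x_n(\eta,\ell)-\xi(\ell)|\le C_0R,\qquad\xi(\ell)\in\xi(0)\cdot[C_0^{-1},C_0].
\end{equation}
Take $C_1\ge4C_0^2$, and let $\eta\in[-h,0]$. Then $x_0(\eta)\le-A+R\le-A/2$. If $x_n(\eta)\le-A/2$, Eq.~\eqref{eq:compare} gives
\begin{equation}\label{eq:pump}
x_n(\eta,\ell)\le-A/(4C_0),\qquad\ell\in[0,2],
\end{equation}
and hence $x_{n+1}(\eta)\le-A$. By induction, Eq.~\eqref{eq:pump} holds for all $n$.

For fixed $\ell$, the variable $\eta$ is time at a fixed point of the string. By Eq.~\eqref{eq:FrBD}, the function $q\triangleq1-\varphi_n\in[0,2]$ obeys
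\[
\frac\mu k\,\partial_\eta q=2\bigl((-1)^nv\bigr)_+-|v|q+O(1)\le2x_n(\eta,\ell)_+-|x_n(\eta,\ell)|\,q+4|a^*|+C .
\]
Integrating from $-h$ and using Eq.~\eqref{eq:pump} gives, for $\eta\in[0,h]$,
\[
q(\eta,\ell)\le2\eu^{-\Gamma/C}+Ck\int_{-h}^\eta\bigl(x_n(\eta',\ell)_++|a^*|+1\bigr)\dif\eta' .
\]
Now integrate in $\ell$, using Eqs.~\eqref{eq:R} and~\eqref{eq:compare} and $khR\le\Gamma/C_1$. For active $\eta$,
\[
\zeta\triangleq\frac12\int_0^2gq\dif\ell\le C\bigl(\eu^{-\Gamma/C}+\delta_0+\Gamma/C_1\bigr).
\]
Choose $\Gamma$ large, $\delta_0$ small, and then $C_1$ large, so that $\zeta\le G-B-\gamma$. If $\xi(0)\ge0$, then $\xi(2)=\eu^{G-B-\zeta}\xi(0)$. If $\xi(0)<0$, then $\xi(2)=\eu^{-G-B+\zeta}\xi(0)$. In both cases $\xi(2)\ge\psi(\xi(0))$. Since $C_0R\le A/2$, Eq.~\eqref{eq:gain} follows.
\end{proof}

Equation~\eqref{eq:compare}, applied at steps $n$ and $n+1$, also shows that
\begin{equation}\label{eq:Elower}
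E(t)\ge C^{-1}\int_0^hx_n(\eta)^2\dif\eta-C\bigl(R+\sup|V|\bigr)^2,\qquad t\in[s_n+1,s_n+3].
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\begin{proof}
Choose $\gamma<G-B$ with $2\gamma-(G-B)>2\lambda$. Let $A$ be large, and put $h=\Gamma/(kA)\le1/4$, $h_n=(2-2^{-n})h$, and $s_0=5$. In this proof, constants $C$ may also depend on the IC.

\emph{Construction of the heave.} By Lemma~\ref{lem:steer}, $V$ and $y$ may be prescribed alternately, provided that each starts from the value already determined. Keep $V$ constant on $[0,1]$. Then take $y$ linearly to zero on $[1,2]$, and keep $y=0$ on $[2,s_0-2h]$. Put $W_n\triangleq[s_n-2h,s_n+2h]$, and proceed as follows for $n=0,1,\dots$.
\begin{enumerate}[(a)]
\item On $[s_n-2h,s_n+h_n]$, prescribe $V$. Take $V_n=-A$ on $[-h,0]$ and $V_n=A$ on $[h\eu^{-n^2},h_n]$, with linear interpolation on the two remaining intervals.
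\item On $[s_n+h_n,s_{n+1}-2h]$, prescribe $y$. Take it linearly to zero on $[s_n+h_n,s_n+h_{n+1}]$. Afterwards let it vanish, except for a triangular pulse on $[s_n+\frac12,s_n+\frac32]$ with integral $-\int_{W_n}y$.
\end{enumerate}
This defines a continuous $V$ on $[0,\infty)$.

\emph{Bound on the displacement of the pulses.} Let $m_n\triangleq\int_{W_n}|y|$, so that $m_{-1}=0$, and let $R_n\triangleq1+m_{n-1}+m_n$. For $\eta\in[-2h,h_n]$, follow the upward leg of the ray $s_{n-1}+\eta$ and then the downward leg of the ray $s_n+\eta$. By Lemma~\ref{lem:side}, the integral of $|a^*|$ along this path is at most $CR_n$.

For $\eta=-2h$, the output $y$ vanishes at both ends of the path. Equation~\eqref{eq:ray} then gives $|V(s_n-2h)|\le CR_n$, so $|V|\le A+CR_n$ in phase (a). For $\eta=h_n$, the output vanishes at the start of the path, so $|y(s_n+h_n)|\le C(A+R_n)$. Since $a=v-a^*$, Eq.~\eqref{eq:ray} also gives
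\[
\partial_\ell|a|\le\tfrac12\bigl(g\varphi v-b|a|\bigr)+C\bigl(1+|a^*|\bigr).
\]
At fixed $\ell$, the integral of $\varphi v$ with respect to $\eta$ is bounded above by Eq.~\eqref{eq:passive}. Integrating over both legs, and adding the contribution of the ramp in phase (b), yields
\[
m_n\le\eu^{-B}m_{n-1}+C+Ch(A+R_n).
\]
Here $hA\le\Gamma/k_0$. For all sufficiently large $A$, the factor $Ch$ is thus small, and $m_n\le C$ for all $n$.

Consequently, the integral of $|y|$ over any interval of length two is at most $C$. Lemma~\ref{lem:side} now gives $\norm{\bm w(t)}_1\le C$, as well as Eq.~\eqref{eq:R} with $R$ independent of $A$ and $k$. Fix $A\ge C_1R$ large enough for the above, independently of $k$.

For $t$ in phase (b), or in $[1,s_0-2h]$, both $|y(t)|$ and $|y(t-2)|$ are at most $C(1+A)$. Lemma~\ref{lem:side} therefore bounds $V(t)=a(t,0)+a(t-2,2)$ there too. Furthermore,
\[
\int_0^tV\dif t'=2\int_{-1}^{t-1}y\dif s-\int_0^1\bigl(\sigma(z,t)-\sigma(z,0)\bigr)\dif z
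\]
is bounded, because each triangular pulse cancels the preceding integral over $W_n$. Together with Eq.~\eqref{eq:sup}, this proves Eq.~\eqref{eq:bounded}, with $K$ independent of $k\ge k_0$.

\emph{Growth.} In this last step, implied constants may depend on $k$. By Eq.~\eqref{eq:bounded}, there is $\rho_0\in(0,h]$ such that every $\eta\in[0,\rho_m]$, with $\rho_m\triangleq\rho_0\eu^{-(G-B)m}$, is active at all steps $n\le m$. Let $\eta\in[\rho_m/2,\rho_m]$. Equation~\eqref{eq:gain} gives $x_{n+1}(\eta)\ge\eu^{-\gamma}x_n(\eta)-3A/2$, and so $x_n(\eta)\ge-CA$ for $n\le m$.

After $O(\sqrt m)$ steps, $h\eu^{-n^2}\le\rho_m/2$, so that $V_n(\eta)=A$. From then on, $x_n(\eta)$ increases by at least $A/2$ per step. Once it is positive, it is also multiplied by at least $\eu^\gamma$ per step. Hence $x_m(\eta)\ge\exp(\gamma m-O(\sqrt m))$ for large $m$, and
\[
\int_0^hx_m(\eta)^2\dif\eta\ge\exp\bigl((2\gamma-G+B)m-O(\sqrt m)\bigr).
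\]
Equation~\eqref{eq:Elower} and the choice of $\gamma$ give $E(t)\ge\eu^{\lambda t}$ for large $t$. Finally, $E\le\norm{\bm w}_1\norm{\bm w}_\infty\le K\norm{\bm w}_\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:per}}\label{app:per}

\begin{proof}
\emph{Choice of the heave.} Fix $\gamma\in(0,G-B)$ and $s_0=1$. Consider any $V$ with $V(t+2)=-V(t)$ and $\int_0^2|V|\le8\Gamma/k$, and any solution with $\norm{\bm w(0)}_\infty\le R_0$. Lemmas~\ref{lem:L1} and~\ref{lem:forward} bound $\norm{\bm w(t)}_1$ and $\int|a^*|\dif\ell$ uniformly over these solutions. For $|\eta|\le1/4$, the ray ending at $(0,1+\eta)$ starts on the initial line, so Eq.~\eqref{eq:ray} bounds its amplitude as well. Thus Eq.~\eqref{eq:R} holds with a fixed $R$.

Choose $A\ge C_1R$ with $h=\Gamma/(kA)\le1/4$. Then choose $x_*$ and $h'\in(0,h]$ such that
\[
(\eu^\gamma-\eu^{\gamma/2})x_*\ge3A,\qquad x_*h'\le m_*\triangleq\delta_0/(2k).
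\]
Let $V$ be a trigonometric polynomial with $V(t+2)=-V(t)$, $V(0)=0$, and
\[
|V|<2A,\qquad\int_0^2|V|<8Ah,\qquad V<-A\ \text{on }[1-h,1],\qquad V(1+h')>A .
\]
To obtain one, start from a piecewise linear function of height $3A/2$, supported in $[1-2h,1+2h]$, that satisfies these strict inequalities. Extend it antiperiodically, approximate it by a Fej\'er mean, and subtract a small multiple of $\cos(\pi t/2)$. Then $V_n(\eta)=V(1+\eta)$, and Lemma~\ref{lem:amp} applies.

\emph{Formation of a front.} Call $\eta\in[0,h']$ \emph{tall} at step $n$ if $x_n(\eta)\ge x_*$, and call the integral of $x_n$ over a set of tall points its \emph{mass}. By the choice of $h'$, a point $\eta\in[0,h']$ is active whenever the tall points in $[0,\eta]$ have mass at most $m_*$. By Eq.~\eqref{eq:gain} and the choice of $x_*$,
\begin{equation}\label{eq:tall}
x_{n+1}(\eta)\ge\eu^{\gamma/2}x_n(\eta)\qquad\text{if $\eta$ is tall and active.}
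\end{equation}
As long as no point is tall, $h'$ is active and $x_{n+1}(h')\ge x_n(h')+A/2$. Tall points therefore appear after finitely many steps.

The smallest tall point $\eta_n$ is active, so $x_{n+1}(\eta_n)>x_*$. It is also positive, because $x_n(0)<0$. By continuity, $\eta_{n+1}<\eta_n$. Hence $\eta_n$ decreases to a limit $\eta_\infty<h'$.

\emph{Concentration of the mass.} Fix $0<\rho<h'-\eta_\infty$, and let $M_n$ be the mass of the tall points in $[0,\eta_\infty+\rho]$. These points all lie in $[\eta_\infty,\eta_\infty+\rho]$, and $M_n>0$ for large $n$. The leftmost portion of them with mass $\min\{M_n,m_*\}$ is active. By Eq.~\eqref{eq:tall},
\[
M_{n+1}\ge\eu^{\gamma/2}\min\{M_n,m_*\},
\]
so $M_n\ge m_*$ for all large $n$. The Cauchy-Schwarz inequality gives $\liminf_n\int_0^hx_n^2\dif\eta\ge m_*^2/\rho$. Since $\rho$ is arbitrarily small, Eq.~\eqref{eq:Elower} implies $E(t)\to\infty$.
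\end{proof}

\end{document}
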